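# ON MINTY VECTOR VARIATIONAL INEQUALITIES AND VECTOR DYNAMICAL SYSTEMS. IMPROVING METHODS, STABILITY AND LIMIT SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Vector Variational Inequalities with a monotone Lipschitz operator on a compact convex subset of $\mathbb R^n$ are considered. A proximal method and an explicit extragradient method are given, in which every step improves all the criteria. Although no objective function is available, their residual after $N$ steps is $O(N^{-1/2})$, as in the scalar case. The set of weak solutions is shown to be Lyapunov stable for both methods and for the vector projected dynamical system. On the other hand, with two criteria, every nonempty compact connected set in a Euclidean space is, after adding zero coordinates, the limit set of the proximal method for a suitable problem, and likewise of a trajectory. Hence convergence, ergodic convergence and the stability of individual Minty solutions do not extend to the vector case.

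KEY WORDS. Vector variational inequality, Minty inequality, separation, projected dynamical system, stability, proximal method, extragradient method, limit set.

AMS Classification: 90C, 49J, 65K, 34D

## 1. INTRODUCTION

In Sect. 9 of [14], Giannessi, Mastroeni and Pellegrini propose to carry the link between Minty's inequality and stability over to vector dynamical systems. The present paper does so for monotone operators, in continuous and in discrete time.

In the scalar case, the distance from a Minty solution does not increase along the projected dynamical system [23]. The same property makes the proximal and extragradient methods converge [21,25]. For a convex Vector Optimization Problem (for short, VOP), the analogous processes, which decrease all the objectives, converge as well [1,4]. There one uses a point whose objective values lie below those of all the iterates.

Both arguments are lost for a Vector Variational Inequality (for short, VVI) [13]. It has no objective, and its Minty form only says that, at each $x$, some weighting of the criteria, depending on $x$, is favourable to the solution. The convergence theories that we know use objective values [1,4,17], or a point which satisfies Minty's inequality for all the criteria at once [18]. One can fix the weights and solve a scalar inequality, but then some criteria may be worsened, and the process leaves the solutions which belong to other weights. If one insists on improving all the criteria, cycles may occur; see [5].

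For a monotone Lipschitz operator on a compact convex set we prove the following.

(a) A proximal method and an explicit method improve all the criteria at each step and approach the set $S$ of weak solutions. Their residual is $O(N^{-1/2})$, the sharp order for the last iterate of their scalar versions [7,8,15,16].

(b) $S$ is Lyapunov stable for both methods and for the vector projected dynamical system.

(c) With two criteria and a suitable operator, the proximal method can follow any prescribed bounded smooth curve, up to three additional coordinates which tend to zero. The same holds for the dynamical system. Thus limit sets are arbitrary continua, and Minty solutions can be unstable.

Sect. 2 introduces the separation function and the dynamical system. Statement (a) is proved in Sects. 3 and 4, (b) in Sect. 5, and (c) in Sect. 6. Sect. 7 lists what is left open.

## 2. IMPROVEMENTS AND SEPARATION

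Let $C\subset\mathbb R^\ell$ be a closed, convex and pointed cone with $\operatorname{int}C\ne\emptyset$, and let $C^*$ be its positive polar. Fix $e\in\operatorname{int}C$ and set

$$P:=\{p\in C^*:\langle p,e\rangle=1\},\qquad w(u):=\min_{p\in P}\langle p,u\rangle .$$

$P$ is compact and convex. After rescaling $e$, we assume that $|p|\le1$ on $P$. The function $w$ is the well-known separation function which underlies the scalarization of [24]. It is concave, positively homogeneous and 1-Lipschitz, and $w(u)>0$ iff $u\in\operatorname{int}C$. At $C=\mathbb R^\ell_+$ we take $e=(1,\dots,1)$, so that $w(u)=\min_iu_i$.

Let $K\subset\mathbb R^n$ be nonempty, compact, convex and contained in a ball of radius $R$, and let $N_K(x)$ be its normal cone at $x$. Throughout the paper, $F:K\to\mathbb R^{\ell\times n}$ fulfils, for some $L>0$ and $\mu\ge0$,

$$\|F(x)-F(y)\|\le L|x-y|,\qquad w\big([F(x)-F(y)](x-y)\big)\ge\mu|x-y|^2,\qquad\forall x,y\in K. \tag{2.1}$$

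Here $\|\cdot\|$ is the operator norm. At $\mu=0$ the second condition says that $F$ is a $C$-operator in the sense of [14]; we call such an $F$ *monotone*. Set $F_p(x):=F(x)^Tp$ and $M:=\max_K\|F\|$.

The Minty VVI consists in finding $y\in K$ such that

$$F(x)(y-x)\notin C\setminus\{0\},\qquad\forall x\in K. \tag{2.2}$$

Its weak form has $\operatorname{int}C$ in place of $C\setminus\{0\}$, and $S$ denotes the set of solutions of the weak form. We say that $x$ *improves* $y$ iff $F(x)(y-x)\in\operatorname{int}C$. Thus $S$ consists of the points which cannot be improved. If $F$ is the Jacobian of a function $f$ which is convex with respect to $C$, an improvement implies $f(y)-f(x)\in\operatorname{int}C$.

Consider the closed convex set

$$A(x):=\{F_p(x)+\nu:\ p\in P,\ \nu\in N_K(x)\}.$$

Let $-v(x)$ be its element of least norm. For a fixed step $\lambda>0$, define two *residuals*:

$$\sigma(x):=|v(x)|,\qquad \rho(x):=\Big(\max_{g\in(x-K)/\lambda}\big[\,2w(F(x)g)-|g|^2\,\big]\Big)^{1/2}.$$

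At $\ell=1$, $\rho^2$ is a multiple of the regularized gap function of [12]. The function $\rho$ is continuous, and $\sigma$ is lower semicontinuous since $A$ has closed graph. Moreover,

$$w\big(F(x)(x-z)\big)\le\sigma(x)|x-z|\quad\forall z\in K,\qquad w\big(-F(x)v(x)\big)\ge\sigma(x)^2 . \tag{2.3}$$

For the 1st inequality, write $-v(x)=F_p(x)+\nu$ and use $\langle\nu,x-z\rangle\ge0$. The 2nd is the optimality condition for the least norm, tested on the vectors $F_q(x)$, $q\in P$. From the 1st we get $\rho\le\sigma$, and clearly $\sigma\le M$.

The next statement collects standard facts; it includes the vector Minty lemma of [9].

**Proposition 1.** For $y\in K$ the following are equivalent:

(i) $y\in S$;

(ii) $F(y)(y-x)\notin\operatorname{int}C$ for all $x\in K$;

(iii) $\sigma(y)=0$;

(iv) $\rho(y)=0$.

If $\mu>0$, they are also equivalent to (2.2).

**Proof.** By (2.1), $F(y)(y-x)-F(x)(y-x)\in\mu|x-y|^2e+C$. Hence (ii) implies (i), and it implies (2.2) if $\mu>0$. Obviously (2.2) implies (i).

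If (ii) fails at $x$, then the points of $]y,x]$ close to $y$ improve $y$, and they also show that $\rho(y)>0$. Therefore each of (i) and (iv) implies (ii).

If (ii) holds, the minimax theorem gives $p\in P$ with $-F_p(y)\in N_K(y)$, which is (iii). Finally, (iii) implies (iv). □

In particular $S$ is compact. It is nonempty, since every scalar inequality with operator $F_p$ has a solution [19].

The *vector projected dynamical system* is

$$\dot x(t)=v(x(t))\quad\text{for a.e. }t\ge0, \tag{2.4}$$

where $x:[0,+\infty[\,\to K$ is absolutely continuous. Its equilibria are the points of $S$. At $\ell=1$ it is the usual projected dynamical system, and for a VOP it is the steepest descent system of [1].

Trajectories exist from every point, by Cornet's theorem [10]. It states that, if $\Phi$ is continuous on $K$ with nonempty compact convex values, then each point of $K$ is the origin of an absolutely continuous curve in $K$ whose derivative is a.e. the element of least norm of $\Phi(x)-N_K(x)$. Uniqueness will not be assumed.

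## 3. THE PROXIMAL METHOD

**Definition 1.** A point $x^+\in K$ is a *proximal step* from $x\in K$ iff there exists $p\in P$ such that

$$\frac{x-x^+}{\lambda}\in F_p(x^+)+N_K(x^+),\qquad \langle p,F(x^+)(x-x^+)\rangle=w\big(F(x^+)(x-x^+)\big). \tag{3.1}$$

A *proximal sequence* is a sequence of consecutive proximal steps.

Thus the weight is placed on the criteria which gain least from the step. If $x^+\in\operatorname{int}K$, then (3.1) means $x^+=x+\lambda v(x^+)$. At $\ell=1$ we have the classic proximal method, and for a convex VOP an instance of the method of [4].

**Proposition 2.** A proximal step exists from every $x\in K$. For each such step, $g^+:=(x-x^+)/\lambda$ belongs to $A(x^+)$, and

$$w\big(F(x^+)g^+\big)\ge|g^+|^2, \tag{3.2}$$

$$(1+\lambda\mu)|g^+|^2\le\langle g,g^+\rangle,\qquad\forall g\in A(x). \tag{3.3}$$

**Proof.** For fixed $p$, the 1st of (3.1) is a strongly monotone scalar inequality. It has a unique solution $y(p)$, and

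$$|y(p)-y(q)|\le\lambda M|p-q|.$$

By the Hartman–Stampacchia theorem [19], the scalar inequality on $P$ with the continuous operator $p\mapsto F(y(p))(x-y(p))$ has a solution. This is the 2nd of (3.1).

Write $g^+=F_p(x^+)+\nu^+$. Since $\langle\nu^+,x-x^+\rangle\le0$, we have

$$w(F(x^+)g^+)=\langle F_p(x^+),g^+\rangle\ge|g^+|^2 .$$

Now let $g=F_q(x)+\nu\in A(x)$, so that $\langle\nu,g^+\rangle\ge0$. From (3.2) and (2.1),

$$|g^+|^2\le\langle F_q(x^+),g^+\rangle\le\langle F_q(x),g^+\rangle-\lambda\mu|g^+|^2\le\langle g,g^+\rangle-\lambda\mu|g^+|^2 .\qquad\square$$

By (3.3), a proximal sequence loses speed whenever it turns. Since $K$ is bounded, it cannot keep its speed without turning. The following lemma makes this quantitative; it replaces the decrease of the distance from a solution.

**Lemma 1.** Let $x_k\in K$, $a_k\in\mathbb R^n$ and $E_k\ge0$, for $0\le k\le N$ with $N\ge1$. Suppose that $|a_0|\le2R/\lambda$ and that, for $k<N$,

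$$|a_k|^2\le E_k,\qquad|a_{k+1}-a_k|^2\le4(E_k-E_{k+1}),\qquad\lambda E_{k+1}\le4\langle a_k,x_k-x_{k+1}\rangle . \tag{3.4}$$

Then $\sqrt{E_N}\le34R/(\lambda\sqrt N)$.

**Proof.** We may suppose that $|x_k|\le R$. By the 2nd of (3.4), $E_k$ is nonincreasing. Let $N=m+j$ with $j\ge1$. Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_{k=m}^{N-1}\langle a_k,x_k-x_{k+1}\rangle\le R\Big(|a_m|+|a_{N-1}|+\sum_{k=m+1}^{N-1}|a_k-a_{k-1}|\Big)\le4R\sqrt{jE_m}.$$

By the 3rd of (3.4), it follows that $j\lambda E_N\le16R\sqrt{jE_m}$.

Set $\theta_k:=k\lambda^2E_k/R^2$. For $N\ge2$ and $m=\lfloor N/2\rfloor$ we obtain

$$\theta_N\le\frac{16N}{\sqrt{mj}}\sqrt{\theta_m}\le34\sqrt{\theta_m}.$$

The bound on $a_0$ gives $\theta_1\le16$. By induction, $\theta_N\le34^2$. □

**Theorem 1.** Let (2.1) hold, let $\lambda>0$, and let $\{x_k\}$ be any proximal sequence. If $x_k\notin S$, then $x_{k+1}$ improves $x_k$; otherwise $x_{k+1}=x_k$. Moreover,

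$$\sigma(x_{N+1})\le\frac{|x_{N+1}-x_N|}{\lambda}\le\frac{34R}{\lambda\sqrt N},\qquad\forall N\ge1. \tag{3.5}$$

The cluster points of $\{x_k\}$ form a nonempty, compact and connected subset of $S$.

**Proof.** Set $a_k:=(x_k-x_{k+1})/\lambda\in A(x_{k+1})$. If $a_k=0$, then $x_k\in S$; the converse follows from (3.3) at $g=0$. If $a_k\neq0$, then (3.2) shows that the step is an improvement.

By (3.3), $|a_{k+1}|^2\le\langle a_k,a_{k+1}\rangle$, that is,

$$|a_{k+1}-a_k|^2\le|a_k|^2-|a_{k+1}|^2 .$$

Lemma 1 applies with $E_k:=|a_k|^2$ and gives (3.5). The cluster points lie in $S$ because $\sigma$ is lower semicontinuous. They form a connected set because the sequence is bounded and its steps tend to zero. □

## 4. AN EXPLICIT METHOD

A proximal step requires the solution of a fixed point problem. We now obtain the same rate with two evaluations of $F$ per step and convex subproblems only.

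The difficulty is that the weights can react violently to a small change of $F(x)$. We regularize them, a device used in stochastic vector optimization [11]. The regularization must be strong enough to control the weights and weak enough to preserve the improvement, and so we tie it to the residual.

For $x\in K$, $G\in\mathbb R^{\ell\times n}$ and $\delta>0$, set

$$\Psi(x,G,\delta):=\max_{g\in(x-K)/\lambda}\ \min_{p\in P}\ \big[\,2\langle p,Gg\rangle+\delta^2|p|^2-|g|^2\,\big]. \tag{4.1}$$

The function in brackets has a unique saddle point $(g,p)$. We write $g=g(x,G,\delta)$ and $\hat g:=(g,\delta p)\in\mathbb R^{n+\ell}$.

**Lemma 2.** The vector $\nu:=g-G^Tp$ belongs to $N_K(x-\lambda g)$, and $\langle\nu,g\rangle\le0$. We have

$$\Psi=|\hat g|^2-2\langle\nu,g\rangle,\qquad\langle q,Gg\rangle+\delta^2\langle q,p\rangle\ge|\hat g|^2-\langle\nu,g\rangle\quad\forall q\in P. \tag{4.2}$$

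If $q\in P$ and $b\in G^Tq+N_K(x)$, then

$$\Psi\le|b|^2+\delta^2|q|^2-|b-g|^2 . \tag{4.3}$$

If $\hat g'$ corresponds to another matrix $G'$, with the same $x$ and $\delta$, then

$$|\hat g-\hat g'|\le\|G-G'\|\,\big(1+|g|^2/\delta^2\big)^{1/2}. \tag{4.4}$$

**Proof.** The optimality conditions for the saddle point are

$$\nu\in N_K(x-\lambda g),\qquad \langle Gg+\delta^2p,q-p\rangle\ge0\quad\forall q\in P .$$

Since $x\in K$, the former gives $\langle\nu,g\rangle\le0$. Then (4.2) follows from the latter and from $\langle p,Gg\rangle=|g|^2-\langle\nu,g\rangle$.

Let $\hat b:=(b,\delta q)$. Since $\langle b,g\rangle\ge\langle q,Gg\rangle$, (4.2) gives

$$\Psi\le2\langle\hat b,\hat g\rangle-|\hat g|^2=|\hat b|^2-|\hat b-\hat g|^2,$$

and (4.3) follows.

Finally, the optimality conditions for $G$ and $G'$ give

$$|g-g'|^2\le\langle G^Tp-G'^Tp',g-g'\rangle,\qquad\delta^2|p-p'|^2\le-\langle Gg-G'g',p-p'\rangle .$$

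With $D:=G-G'$, their sum is

$$|\hat g-\hat g'|^2\le\langle p,D(g-g')\rangle+\langle p'-p,Dg\rangle .$$

The Cauchy–Schwarz inequality yields (4.4). □

The method starts from any $x_0\in K$, with $\delta_{-1}:=+\infty$. If $\rho(x_k)=0$, it stops. Otherwise it sets

$$\begin{aligned}\delta_k&:=\min\{\delta_{k-1},\ \rho(x_k)/2\},\\ y_k&:=x_k-\lambda\,g(x_k,F(x_k),\delta_k),\\ x_{k+1}&:=x_k-\lambda\,g(x_k,F(y_k),\delta_k).\end{aligned} \tag{4.5}$$

At $\ell=1$ this is the extragradient method [21]. Step 1 below extends the scalar residual estimates of [8,16].

**Theorem 2.** Let (2.1) hold and $0<\lambda\le1/(8L)$. As long as (4.5) does not stop, $x_{k+1}$ improves $x_k$; more precisely,

$$w\big(F(x_{k+1})(x_k-x_{k+1})\big)>\frac{|x_k-x_{k+1}|^2}{2\lambda}. \tag{4.6}$$

Every iterate $x_N$ with $N\ge1$ fulfils

$$\rho(x_N)\le\min\Big\{\frac{34R}{\lambda\sqrt N},\ \frac{\sqrt5}{2}\,\rho(x_0)\Big\}. \tag{4.7}$$

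**Proof.** Set $E_k:=\Psi(x_k,F(x_k),\delta_k)$. Then

$$4\delta_k^2\le\rho(x_k)^2\le E_k\le\rho(x_k)^2+\delta_k^2 .$$

We claim that $E_k\le5\delta_k^2$. This is clear when $\delta_k=\rho(x_k)/2$, in particular at $k=0$. Otherwise $\delta_k=\delta_{k-1}$, and the claim follows by induction once we know that $E_k\le E_{k-1}$.

Suppose then that the claim holds at $k$. We drop this index and mark the next one by $+$. Let $(a,p,\nu)$ and $(g,q,\nu')$ be the objects of Lemma 2 for $F(x)$ and $F(y)$, respectively, so that $y=x-\lambda a$ and $x^+=x-\lambda g$. Set

$$D:=F(x^+)-F(y),\qquad b:=g+D^Tq=F_q(x^+)+\nu',\qquad\hat b:=(b,\delta q).$$

We have $|a|^2\le E\le5\delta^2$ and $\|F(y)-F(x)\|\le|a|/8$. Hence (4.4) and (2.1) give

$$|\hat a-\hat g|\le\tfrac13|a|,\qquad|g|\le\tfrac43|a|\le3\delta,\qquad|b-g|\le\|D\|\le\tfrac18|a-g| . \tag{4.8}$$

*Step 1: decrease of $E$.* By monotonicity, $\langle p,F(x)g\rangle\ge\langle p,F(x^+)g\rangle$. Since $\nu\in N_K(y)$, we have $\langle\nu,g-a\rangle\ge0$, so that the left-hand side is at most $\langle a,g\rangle-\langle\nu,a\rangle$. By (4.2) for $F(y)$, the right-hand side is at least $|\hat g|^2-\delta^2\langle p,q\rangle+\langle p,Dg\rangle$. Therefore

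$$\langle\hat a,\hat g\rangle-\langle\nu,a\rangle\ge\langle\hat b,\hat g\rangle+\langle p-q,Dg\rangle .$$

We double this inequality and use $E=|\hat a|^2-2\langle\nu,a\rangle$. This gives

$$|\hat b|^2\le E-|\hat a-\hat g|^2+|b-g|^2+2|\langle p-q,Dg\rangle| .$$

By (4.8), the sum of the last two terms is at most $(\frac1{64}+\frac38)|\hat a-\hat g|^2$. Hence $|\hat b|^2\le E-\frac12|a-g|^2$.

If the method does not stop at $x^+$, we apply (4.3) there. Since $\nu'\in N_K(x^+)$ and $\delta^+\le\delta$, we obtain

$$E^+\le|b|^2+(\delta^+)^2|q|^2-|b-a^+|^2\le E-\tfrac12|a-g|^2-|b-a^+|^2 . \tag{4.9}$$

This completes the induction.

*Step 2: improvement.* Testing (4.1) for $F(y)$ with the vector $a$, we find

$$\Psi(x,F(y),\delta)\ge E-\tfrac14|a|^2\ge\tfrac34E .$$

On the other hand, $\Psi(x,F(y),\delta)\le2w(F(y)g)+\delta^2-|g|^2$. We have $\delta^2\le E/4$ and, by (4.8), $2\|D\||g|\le E/9$. It follows that

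$$2w(F(x^+)g)\ge|g|^2+\tfrac12E-\tfrac19E>|g|^2,$$

which is (4.6).

*Step 3: rate.* If $\rho(x_N)=0$ there is nothing to prove. Otherwise (4.9) holds for all $k<N$, and we check (3.4). By (4.8) and (4.9),

$$|a^+-a|^2\le\big(|a^+-b|+\tfrac98|a-g|\big)^2\le\big(1+\tfrac{81}{32}\big)(E-E^+)\le4(E-E^+).$$

Next, (4.8) gives $|b|\le\frac{11}8|a|$ and $\langle a,g\rangle\ge\frac23|a|^2$, while (4.9) gives $E^+\le|b|^2+\frac14E^+$. Hence

$$E^+\le\tfrac{121}{48}|a|^2\le4\langle a,g\rangle .$$

Finally $|a_0|\le2R/\lambda$, because $y_0\in K$. Lemma 1 gives the 1st bound in (4.7). The 2nd follows from $\rho(x_N)^2\le E_N\le E_0\le\frac54\rho(x_0)^2$. □

At $\lambda=1/(8L)$, a chain of improvements from $x_0$ to a point with $\rho\le\varepsilon$ is thus found with $O(1+L^2R^2/\varepsilon^2)$ evaluations of $F$. With the normalization of Sect. 2, the constant does not depend on $n$, $\ell$ or $C$.

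**Example 1.** The classic rotation shows that the order $N^{-1/2}$ is sharp for both methods. Let $\ell=1$, and let $K$ be the disc of radius $R$ centred at the origin. Set $F(x)=L(-x_2,x_1)$, where $\lambda L=1/(8\sqrt N)$, and start at distance $R/2$ from the origin.

At each step the squared norm is multiplied by $(1+\lambda^2L^2)^{-1}$ in Theorem 1, and by $1-\lambda^2L^2+\lambda^4L^4$ in Theorem 2. Hence, during the first $N+1$ steps, the norm stays above $R/4$, and $\rho=\sigma\ge R/(32\lambda\sqrt N)$.

## 5. STABILITY

A closed set $Y\subseteq K$ is *stable* for a process iff, for each neighbourhood $U$ of $Y$, all the motions which start close enough to $Y$ remain in $U$.

We first need the continuous counterpart of (3.3). At $\ell=1$ it is classic [6], and is deduced from the contraction between two trajectories. Here a single trajectory is used.

**Lemma 3.** Along every trajectory of (2.4), the function $t\mapsto\exp(\mu t)\,\sigma(x(t))$ is nonincreasing.

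**Proof.** Write $\sigma(t):=\sigma(x(t))$ and $G(t):=F(x(t))$. The functions $x$ and $G$ are Lipschitz. For $h>0$, set

$$Q(t,h):=\int_t^{t+h}[G(r)-G(t)]\,\dot x(r)\,dr .$$

Then $Q/h^2$ is uniformly bounded. For a.e. $t$ we have $2Q/h^2\to\dot G(t)\dot x(t)$ as $h\downarrow0$, and (2.1) gives $w(\dot G(t)\dot x(t))\ge\mu\sigma(t)^2$.

Observe that

$$G(t)[x(t)-x(t+h)]=-\int_t^{t+h}G(r)\dot x(r)\,dr+Q(t,h).$$

Apply $w$, which is superadditive, and use both inequalities (2.3). For every $t$ we obtain

$$\sigma(t)\int_t^{t+h}\sigma(r)\,dr\ge\int_t^{t+h}\sigma(r)^2\,dr+w(Q(t,h)).$$

Since $2\sigma(t)\sigma(r)\le\sigma(t)^2+\sigma(r)^2$, it follows that

$$\frac1{h^2}\int_t^{t+h}\big[\sigma(r)^2-\sigma(t)^2\big]\,dr\le-w\big(2Q(t,h)/h^2\big). \tag{5.1}$$

As $h\downarrow0$, the left-hand side tends to $\frac12(\sigma^2)'$ in the sense of distributions. By dominated convergence, $(\sigma^2)'\le-2\mu\sigma^2$. Hence $\sigma^2$ coincides a.e. with a right-continuous function $\psi$ such that $\exp(2\mu t)\psi(t)$ is nonincreasing.

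Multiplying (5.1) by $h$ and letting $h\downarrow0$, we get $\psi(t)\le\sigma(t)^2$ for every $t$. Lower semicontinuity gives the opposite inequality. □

**Theorem 3.** Let (2.1) hold.

(i) $S$ is stable for the system (2.4), for the proximal method and, if $\lambda\le1/(8L)$, for the method (4.5).

(ii) If $\mu>0$, then every solution of the Minty VVI (2.2) is stable for (2.4) and for the proximal method. Every motion of these two processes converges to such a solution at a geometric rate.

**Proof.** Since $\rho$ is continuous on $K$ and vanishes exactly on $S$, the sets $\{\rho\le\varepsilon\}$, $\varepsilon>0$, form a base of neighbourhoods of $S$ in $K$. Hence (4.7) proves (i) for (4.5).

Let $y\in S$ and $d:=|x_0-y|$. Choose $p\in P$ with $\langle F_p(y),z-y\rangle\ge0$ for all $z\in K$.

For a proximal sequence, (3.2) and monotonicity give

$$\frac{|x_0-x_1|^2}{\lambda}\le\langle F_p(x_1),x_0-y\rangle+\langle F_p(x_1),y-x_1\rangle\le Md .$$

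By (3.3), we deduce that

$$\sigma(x_{k+1})\le\frac{|x_{k+1}-x_k|}{\lambda}\le(1+\lambda\mu)^{-k}\sqrt{Md/\lambda}. \tag{5.2}$$

For a trajectory, set $t_0:=1/(2L)$ and $I:=\int_0^{t_0}|\dot x|^2dt$. Its length on $[0,t_0]$ is at most $\sqrt{t_0I}$. By (2.3),

$$\begin{aligned}I\le-\int_0^{t_0}\langle F_p(x),\dot x\rangle\,dt&\le\langle F_p(y),x_0-x(t_0)\rangle+L\int_0^{t_0}\big(d+|x-x_0|\big)|\dot x|\,dt\\&\le Md+\tfrac12Md+\tfrac14I .\end{aligned}$$

Hence $I\le2Md$. Taking Lemma 3 into account, we find

$$|x(t)-x_0|\le\sqrt{Md/L}\quad(t\le t_0),\qquad\sigma(x(t))\le2\sqrt{LMd}\,\exp(-\mu(t-t_0))\quad(t\ge t_0). \tag{5.3}$$

Since $\rho\le\sigma$, (5.2) and (5.3) prove (i).

If $\mu>0$, they show that the speed decays geometrically and that the whole motion has length $O(\sqrt d)$. Its limit lies in $S$ by lower semicontinuity of $\sigma$. By Proposition 1, (ii) follows. □

## 6. LIMIT SETS

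At $\ell=1$, strong monotonicity is needed neither for the stability of each solution nor for the convergence of the proximal method. We now show that, with two criteria and $\mu=0$, the description of the cluster points in Theorem 1 cannot be improved.

We prescribe the motion first and obtain the operator by interpolation. This strategy is used for convex functions in [3]. Our interpolation rests on Minty's correspondence between monotone and nonexpansive maps [22]. It also uses Kirszbraun's theorem [20]: a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

Write the points of $\mathbb R^{m+3}$ as $x=(\xi,c,z)\in\mathbb R^m\times\mathbb R^2\times\mathbb R$, and consider the affine field

$$H(x):=(0,\,-c_2,\,c_1,\,-1).$$

Its linear part is skew-symmetric. Hence both $H$ and $-H$ are monotone, and

$$\omega(x,\bar x):=\langle H(x),\bar x-x\rangle=\langle H(\bar x),\bar x-x\rangle=\det(c,\bar c)-(\bar z-z).$$

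If the last three coordinates of $x$ and $\bar x$ lie on the twisted cubic $(s,s^2,s^3/3)$, with parameters $s$ and $\bar s$, then

$$\omega(x,\bar x)=\tfrac13(s-\bar s)^3 . \tag{6.1}$$

Because of this identity, a slow change of the weights can compensate for the lack of monotonicity of an arbitrary motion in $\xi$.

**Theorem 4.** Let $\alpha:[0,+\infty[\,\to\mathbb R^m$ be a bounded curve of class $C^2$, parametrized by arc length. There exist a ball $K\subset\mathbb R^{m+3}$, a point $x_0\in K$ and a monotone Lipschitz map $F_0:\mathbb R^{m+3}\to\mathbb R^{m+3}$ with the following property.

Let $C=\mathbb R^2_+$, and let $F$ have the rows $F_0+H$ and $F_0-H$. Then the trajectory of (2.4) from $x_0$ is unique. Its first $m$ coordinates run through the whole of $\alpha$, while its last three coordinates and the values of $F_0$ along it tend to zero.

For each $\lambda>0$ the same holds, with another $F_0$ and $x_0$, for the proximal sequence. Its first $m$ coordinates are $\alpha(\eta_k)$, where $\eta_k\uparrow+\infty$ and $\eta_{k+1}-\eta_k\to0$.

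**Proof.** The two cases are treated together. A constant $\kappa\ge12$ will be fixed in Step 2, and then a large $\tau_0>0$ will be chosen.

*Step 1: a slow parametrization.* The function

$$r(\eta):=\inf_{\zeta\ge0}\Big[\frac1{1+\zeta+|\alpha''(\zeta)|}+|\eta-\zeta|\Big]$$

is positive and 1-Lipschitz. It tends to zero at infinity, and fulfils $r\le1$ and $r|\alpha''|\le1$. Let $\eta(\tau)$ solve $\eta'=r(\eta)$, $\eta(\tau_0)=0$; then $\eta(\tau)\uparrow+\infty$. For $\tau\ge\tau_0$, set

$$s:=\exp(-\tau),\qquad\gamma(\tau):=\big(\alpha(\eta(\tau)),\,s,\,s^2\big).$$

We have $|\gamma'|\le3$, $\gamma'\to0$, and $|\gamma''|\le2|\gamma'|$ a.e. By Gronwall's inequality,

$$|\gamma'(\bar\tau)-\gamma'(\tau)|\le\big(\exp(2|\bar\tau-\tau|)-1\big)\,|\gamma'(\tau)| . \tag{6.2}$$

*Step 2: the motion.* In the continuous case, set $\Theta:=[\tau_0,+\infty[$ and

$$x(\tau):=\big(\gamma(\tau),\,s^3/3\big),\qquad T(\tau):=x'(\tau).$$

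In the proximal case, define $\tau_k$ recursively by

$$h_k:=\tau_k-\tau_{k-1}=\lambda\exp(-\kappa\tau_k).$$

Then $\tau_k\uparrow+\infty$ and $h_k\downarrow0$. We take $\tau_0$ so large that $h_k\le1/(4\kappa)$, which also gives $h_k\le2h_{k+1}$. Set $\Theta:=\{\tau_1,\tau_2,\dots\}$, $s_k:=\exp(-\tau_k)$, and

$$x(\tau_k):=\Big(\gamma(\tau_k),\ \tfrac13s_k^3-\tfrac13\sum_{i>k}(s_{i-1}-s_i)^3\Big),\qquad T(\tau_k):=\frac{x(\tau_k)-x(\tau_{k-1})}{h_k}.$$

By (6.1), for $j<k$,

$$\omega\big(x(\tau_j),x(\tau_k)\big)=\tfrac13\Big[(s_j-s_k)^3-\sum_{i=j+1}^k(s_{i-1}-s_i)^3\Big], \tag{6.3}$$

which vanishes at $k=j+1$. Therefore, in both cases,

$$\langle H(x(\tau)),T(\tau)\rangle=0,\qquad\forall\tau\in\Theta . \tag{6.4}$$

From now on, $\tau<\bar\tau$ belong to $\Theta$, $h:=\bar\tau-\tau$, and a bar marks the values at $\bar\tau$. From (6.1) and (6.3),

$$0\le\omega(x,\bar x)\le\tfrac13(s-\bar s)^3,\qquad\text{and}\qquad\omega(x,\bar x)\ge\frac{s^3}{32\kappa^3}\quad\text{if }h\ge1/\kappa . \tag{6.5}$$

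For the last inequality, note that $s-\bar s\ge s/(2\kappa)$, while each increment in (6.3) is at most $s/(4\kappa)$. Thus the sum in (6.3) is at most $\frac14(s-\bar s)^3$.

There is an absolute constant $B$, independent of $\kappa$ and $\tau_0$, such that $s\le|T|\le B$ and

$$|\bar T-T|\le Bh|T|,\qquad|\bar x-x-hT|\le Bh^2|T|,\qquad\text{if }h\le1. \tag{6.6}$$

For the first $m+2$ coordinates, (6.6) follows from (6.2). Indeed, these coordinates of $T$ and $\bar T$ are either values of $\gamma'$, or means of $\gamma'$ over intervals of length at most $\min\{2h,1/48\}$ which end at $\tau$ and $\bar\tau$.

For the last coordinate, we use $T_z=\det(c,T_c)$, which is (6.4), and the identities

$$\bar T_z-T_z=\det(\bar c,\bar T_c-T_c)+\det(\bar c-c,T_c),$$

$$\bar z-z-hT_z=\det(c,\ \bar c-c-hT_c)-\omega(x,\bar x).$$

Here $|c|,|\bar c|\le2$, $|\bar c-c|\le3h$, and $0\le\omega(x,\bar x)\le h^3s^3$ by (6.5). This proves (6.6). We now fix $\kappa:=\max\{12,8B\}$.

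*Step 3: interpolation.* The points $x(\tau)$, $\tau\in\Theta$, are distinct. On them we define

$$F_0(x(\tau)):=-s^{\kappa}\,T(\tau)-s^{\kappa-4}\,H(x(\tau)). \tag{6.7}$$

We claim that, given any $\beta>0$, for $\tau_0$ large enough we have

$$\Pi:=\langle F_0(\bar x)-F_0(x),\bar x-x\rangle\ge\beta\,|F_0(\bar x)-F_0(x)|^2 . \tag{6.8}$$

Below, $B'$ denotes constants which depend only on $\sup|\alpha|$. By (6.7),

$$\Pi=s^\kappa\big\langle T-\exp(-\kappa h)\bar T,\ \bar x-x\big\rangle+\big(s^{\kappa-4}-\bar s^{\,\kappa-4}\big)\,\omega(x,\bar x), \tag{6.9}$$

and the 2nd term is nonnegative.

Suppose first that $h\le1/\kappa$, and set $\theta:=1-\exp(-\kappa h)\ge\kappa h/2$. By (6.6), the vector $T-\exp(-\kappa h)\bar T$ differs from $\theta T$ by at most $\theta|T|/4$, and $\bar x-x$ differs from $hT$ by at most $h|T|/8$. Hence

$$\Pi\ge\tfrac12s^\kappa\theta h|T|^2\ge h^2s^{\kappa+2}.$$

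On the other hand, (6.6) and (6.7) give

$$|F_0(\bar x)-F_0(x)|^2\le B'h^2s^{2\kappa-8}\le B'h^2s^{\kappa+4}.$$

Suppose now that $h\ge1/\kappa$. Then $\bar s^{\,\kappa-4}\le\frac23s^{\kappa-4}$. From (6.5) and (6.9),

$$\Pi\ge\frac{s^{\kappa-1}}{96\kappa^3}-B's^\kappa,\qquad\text{while}\qquad|F_0(\bar x)-F_0(x)|^2\le B's^{\kappa+4}.$$

Since $s\le\exp(-\tau_0)$, the claim follows in both cases.

Inequality (6.8) says that $2\beta F_0-\mathrm{Id}$ is nonexpansive on $\{x(\tau):\tau\in\Theta\}$. Extend this map by Kirszbraun's theorem. The corresponding extension of $F_0$ is monotone and $(1/\beta)$-Lipschitz on $\mathbb R^{m+3}$. Hence $F$ fulfils (2.1) with $\mu=0$.

*Step 4: verification.* Let $K$ be the ball with centre at the origin and radius $R:=\sup|\alpha|+3$, and set $x_0:=x(\tau_0)$. All the points $x(\tau)$ are at distance at least 1 from the frontier of $K$. By (6.7), $F_0$ vanishes at their cluster points as $\tau\to+\infty$, so that $|F_0|\le2R/\beta$ on $K$.

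Take $\beta\ge2R$. The convex hull of the rows of $F$ is $F_0+[-1,1]H$, and $|F_0|\le1\le|H|$. Therefore, in $\operatorname{int}K$,

$$v=-F_0+\frac{\langle F_0,H\rangle}{|H|^2}\,H .$$

This field is Lipschitz, with constant at most $B'/\beta$. By (6.4) and (6.7), $v(x(\tau))=s^\kappa T(\tau)$ on $\Theta$.

In the continuous case, let $\tau(t)$ solve $\dot\tau=\exp(-\kappa\tau)$, $\tau(0)=\tau_0$. Then $x(\tau(t))$ solves (2.4), and $\tau(t)\to+\infty$. This trajectory is unique, since it stays in $\operatorname{int}K$, where $v$ is Lipschitz.

In the proximal case, $x(\tau_k)=x(\tau_{k-1})+\lambda v(x(\tau_k))$, so that $\{x(\tau_k)\}$ is a proximal sequence. By (3.3), any proximal step has length at most $\lambda\sigma\le2\lambda R/\beta$. For $\beta$ large, a step from $x(\tau_{k-1})$ therefore ends in $\operatorname{int}K$, where $\lambda v$ has Lipschitz constant less than 1. Hence the step is unique. □

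**Corollary 1.** Let $m\ge2$, $\emptyset\ne X\subset\mathbb R^m$ and $\lambda>0$. The following are equivalent:

(i) $X$ is compact and connected;

(ii) $X\times\{0\}\subset\mathbb R^{m+3}$ is the set of cluster points of a proximal sequence, for some monotone Lipschitz VVI on a ball with $C=\mathbb R^2_+$;

(iii) $X\times\{0\}$ is the limit set of a trajectory of (2.4), for some such VVI.

In (ii) and (iii), the problem can be chosen so that the Cesàro means of the motion have the same limit set, and so that every point of $X\times\{0\}$ solves the Minty VVI (2.2). If $X$ is not a singleton, none of these solutions is stable.

**Proof.** (ii) implies (i) by Theorem 1. (iii) implies (i), since the limit set of a bounded continuous curve is compact and connected.

Let (i) hold. For each $j\ge1$, the open $(1/j)$-neighbourhood of $X$ is connected. Hence, starting from any of its points, we can draw in it a polygonal line of length at least 2 which passes within $1/j$ of every point of $X$ and ends in $X$. We join these lines and round off the corners, which is possible since $m\ge2$. This gives a bounded regular curve $\alpha$ of class $C^2$ and of infinite length, whose limit set is $X$. Theorem 4 then gives (ii) and (iii).

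Let $y\in X\times\{0\}$, so that $F_0(y)=0$. The two components of $F(x)(y-x)$ have sum $2\langle F_0(x),y-x\rangle\le0$. Hence $y$ solves (2.2). If $X$ is not a singleton, the motion passes arbitrarily close to $y$ and afterwards approaches another fixed point of $X\times\{0\}$. Thus $y$ is not stable.

It remains to consider the means. In the continuous case, $\exp(\kappa\tau(t))=\exp(\kappa\tau_0)+\kappa t$. In the proximal case, $\exp(\kappa\tau_k)-\exp(\kappa\tau_{k-1})\to\kappa\lambda$. Therefore, for each $\varepsilon\in\,]0,1[$, the variation of $\tau$ between the times $\varepsilon t$ and $t$, or between the indices $\varepsilon N$ and $N$, remains bounded.

Since $\gamma'\to0$ and the last coordinate tends to zero, the oscillation of the motion on these ranges tends to zero. The motion is bounded and $\varepsilon$ is arbitrary. Hence the difference between the motion and its Cesàro mean tends to zero. □

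Thus the convergence theorem of [25], the ergodic theorem of [2] and the stability of Minty solutions [23] all fail when a second criterion is added.

## 7. SOME REMARKS

At $\mu=0$, the methods of Sects. 3 and 4 are shown to approach the weak solutions only. Their cluster points are not claimed to solve (2.2). The continuous system need not approach $S$ at all, as the rotation of Example 1 shows.

The order $N^{-1/2}$ is sharp for these two methods, but we have not proved that it is optimal among all the methods which produce a chain of improvements. In the scalar case, anchoring gives the order $N^{-1}$ [26]. Whether such an acceleration is compatible with improving all the criteria remains open.

Theorem 4 concerns the system (2.4) and the proximal method with constant step. We have not proved its analogue for (4.5). Nor do we know whether some other improving method, which uses finitely many values of $F$ per step, converges to a single point for every monotone problem.

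## REFERENCES

[1] ATTOUCH H., GARRIGOS G. and GOUDOU X., "A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions". J. Math. Anal. Appl., Vol. 422, 2015, pp. 741–771.

[2] BAILLON J.-B. and BRÉZIS H., "Une remarque sur le comportement asymptotique des semigroupes non linéaires". Houston J. Math., Vol. 2, 1976, pp. 5–7.

[3] BOLTE J. and PAUWELS E., "Curiosities and counterexamples in smooth convex optimization". Math. Programming, Vol. 195, 2022, pp. 553–603.

[4] BONNEL H., IUSEM A.N. and SVAITER B.F., "Proximal methods in vector optimization". SIAM J. Optim., Vol. 15, 2005, pp. 953–970.

[5] BRANDT F., LEDERER P. and SUKSOMPONG W., "Incentives in social decision schemes with pairwise comparison preferences". arXiv:2204.12436.

[6] BRÉZIS H., "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert". North-Holland, Amsterdam, 1973.

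[7] BRÉZIS H. and LIONS P.-L., "Produits infinis de résolvantes". Israel J. Math., Vol. 29, 1978, pp. 329–345.

[8] CAI Y., OIKONOMOU A. and ZHENG W., "Finite-time last-iterate convergence for learning in multi-player games". Advances in Neural Information Processing Systems, Vol. 35, 2022.

[9] CHEN G.-Y. and YANG X.Q., "The vector complementary problem and its equivalences with the weak minimal element in ordered spaces". J. Math. Anal. Appl., Vol. 153, 1990, pp. 136–158.

[10] CORNET B., "Existence of slow solutions for a class of differential inclusions". J. Math. Anal. Appl., Vol. 96, 1983, pp. 130–147.

[11] FERNANDO H. et al., "Mitigating gradient bias in multi-objective learning: a provably convergent approach". International Conference on Learning Representations, 2023.

[12] FUKUSHIMA M., "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems". Math. Programming, Vol. 53, 1992, pp. 99–110.

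[13] GIANNESSI F., "Theorems of the alternative, quadratic programs and complementarity problems". In "Variational Inequalities and Complementarity Problems", R.W. Cottle et al. (Eds.), Wiley, 1980, pp. 151–186.

[14] GIANNESSI F., MASTROENI G. and PELLEGRINI L., "On the theory of vector optimization and variational inequalities. Image space analysis and separation". In "Vector Variational Inequalities and Vector Equilibria", F. Giannessi (Ed.), Kluwer, Dordrecht, 2000, pp. 153–215.

[15] GOLOWICH N., PATTATHIL S., DASKALAKIS C. and OZDAGLAR A., "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems". Conference on Learning Theory, 2020.

[16] GORBUNOV E., LOIZOU N. and GIDEL G., "Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity". International Conference on Artificial Intelligence and Statistics, 2022.

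[17] HU Z., HO K. and YU Y., "A unified framework for gradient aggregation in multi-objective optimization". arXiv:2605.30452.

[18] IUSEM A.N. and MOHEBBI V., "Extragradient methods for vector equilibrium problems in Banach spaces". Numer. Funct. Anal. Optim., Vol. 40, 2019, pp. 993–1022.

[19] KINDERLEHRER D. and STAMPACCHIA G., "An Introduction to Variational Inequalities and their Applications". Academic Press, New York, 1980.

[20] KIRSZBRAUN M.D., "Über die zusammenziehende und Lipschitzsche Transformationen". Fund. Math., Vol. 22, 1934, pp. 77–108.

[21] KORPELEVICH G.M., "The extragradient method for finding saddle points and other problems". Ekonomika i Matem. Metody, Vol. 12, 1976, pp. 747–756.

[22] MINTY G.J., "Monotone (nonlinear) operators in Hilbert space". Duke Math. J., Vol. 29, 1962, pp. 341–346.

[23] PAPPALARDO M. and PASSACANTANDO M., "Stability for equilibrium problems: from variational inequalities to dynamical systems". J. Optim. Theory Appl., Vol. 113, 2002, pp. 567–582.

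[24] PASCOLETTI A. and SERAFINI P., "Scalarizing vector optimization problems". J. Optim. Theory Appl., Vol. 42, 1984, pp. 499–524.

[25] ROCKAFELLAR R.T., "Monotone operators and the proximal point algorithm". SIAM J. Control Optim., Vol. 14, 1976, pp. 877–898.

[26] YOON T. and RYU E.K., "Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm". International Conference on Machine Learning, 2021.
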